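\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\header}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\nei}{\mathcal{N}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Adj}{\mathbf{A}}
\newcommand{\Deg}{\mathbf{D}}
\newcommand{\Prop}{\mathbf{P}}
\newcommand{\Hes}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certifiable Graph Unlearning in Sublinear Time:\\ Removing the Graph Size from the Approximation Error}
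\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified graph unlearning rests on a bound for the gradient residual of the unlearned model, measured on the exact node embeddings. The ScaleGUN mechanism of Yi and Wei obtains such a bound with approximate propagation. For a graph with $n$ nodes, $n_t$ training nodes and $F$ features, the bound has an approximation term of order $\sqrt{Fnn_t}\,r_{\max}$, where $r_{\max}$ is the push threshold, and an unlearning term of order $F^{3/2}/\sqrt{n_t}$. Every request also needs a pass over the training set.

We give a mechanism whose approximation term and time per request are both independent of the graph size. For fixed depth and fixed degree of the removed node, a node feature, edge or node removal takes expected time $O(F/\tau+F^2)$, including the model update, where $\tau$ is a threshold. The residual is $O(\tau+1/n_t)$ under the smoothness assumptions of ScaleGUN, and $O(\tau^{3/2}+1/n_t)$ for logistic regression. Thus the $O(1/n_t)$ residual previously obtained by exact re-propagation is reached in time $O(Fn_t^{2/3}+F^2)$. We also prove that the exponent $3/2$ is optimal among mechanisms whose stored state is computed by message passing.
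\end{abstract}

\section{Introduction}

A graph neural network trained on user data may later have to forget a feature vector, an edge or a node. \emph{Certified} unlearning asks that the updated model be nearly indistinguishable from a retrained one. For strongly convex objectives, the standard approach is to bound the \emph{gradient residual} $\|\nabla\Loss(\w^-,\D')\|$ of the updated model $\w^-$ on the remaining data $\D'$, and to use noise proportional to this bound \citep{guo}. CGU \citep{cgu} achieves a residual of order $1/n_t$ for linear graph networks, but recomputes the propagation after each request. ScaleGUN \citep{scalegun} replaces that computation by a local Forward Push with threshold $r_{\max}$. Its main theorems bound the resulting residual for the three kinds of request (Table~\ref{tbl}).

\header{Motivations.} The approximation term in those theorems grows with the graph. It contains $c_1L\sqrt{Fnn_t}\,r_{\max}$, where $L$ is the depth and $c_1$ bounds the derivative of the loss. The amortized propagation cost of ScaleGUN is proved for $r_{\max}=1/\sqrt{nn_t}$, where this term equals $c_1L\sqrt F$. Under the feature normalization of ScaleGUN, the zero model already has residual at most $c_1\sqrt F$. The growth cannot be removed by a better analysis, since the mechanism has residual $\Omega(nr_{\max})$ on a cycle. Both facts are checked in Appendix~\ref{app:push}. In addition, CGU and ScaleGUN form a Hessian over all training nodes for every request, so neither runs in sublinear time.

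\header{Contributions.} We ask how small the residual can be when a request is allowed an amount of work that does not depend on the graph size.
\begin{itemize}[leftmargin=*]
\item \underline{A size-independent approximation term.} Theorem~\ref{thm:main} bounds the residual after any sequence of feature, edge and node removals. Its approximation term involves none of $n$, $n_t$ and $F$, and its unlearning term is of order $1/n_t$. It covers the propagation matrices of both CGU and ScaleGUN, and it needs no normalization of the feature columns.
\item \underline{Dithered local propagation with a correction.} We round the message on each edge at random, and use a second rounded propagation to cancel the leading effect of the rounding on the gradient. Both are maintained locally.
\item \underline{A matching lower bound.} For logistic regression, $K$ removals of bounded size with work $T$ each leave an approximation term $O(\sqrt K\,T^{-3/2})$ when $K\le T$. Theorem~\ref{thm:lower} shows that no mechanism with a message-passing checkpoint does better.
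\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
& Approximation term & Unlearning term & Time per request\\
\midrule
CGU & $0$ & $\mu^2/n_t$ & $mLF+n_tF^2+F^3$\\
ScaleGUN & $L\sqrt{Fnn_t}\,r_{\max}$ & $\nu F^{3/2}/\sqrt{n_t}$ $^\dagger$ & pushes ${}+n_tF^2+F^3$\\
This paper & $L\mu\tau$ & $\mu^2/n_t$, or $F^{3/2}/n_t$ $^\dagger$ & $FL\mu/\tau+F^2$\\
\quad logistic loss & $L\sqrt\mu\,\tau^{3/2}+L^{3/2}\mu\tau^2$ & $\mu^2/n_t$, or $F^{3/2}/n_t$ $^\dagger$ & $FL\mu/\tau+F^2$\\
\bottomrule
\end{tabular}
\caption{Leading terms for one request. The constants in the assumptions, the regularization and the failure probability are fixed. The request parameters $\mu$ and $\nu$ are defined in Section~\ref{sec:prelim}. Entries marked $\dagger$ use the column normalization~\eqref{eq:col}.}
\label{tbl}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\header{Notation.} A dataset $\D$ consists of an undirected graph on $n$ nodes, features $\X\in\mathbb R^{n\times F}$, and binary labels $y_v$ on a training set $\mathcal T$. The initial training set has size $n_t$. Every node has a self-loop, which is counted in the adjacency matrix $\Adj$, the neighborhood $\nei(v)$, the degree $d(v)$ and the degree matrix $\Deg$. An \emph{arc} $v\to u$ is an ordered pair with $u\in\nei(v)$, and $m$ is the number of arcs. Put $\Prop=\Deg^{-1}\Adj$. For $L\ge1$, $\rho\in[0,\frac12]$ and weights with $\sum_\ell|\theta_\ell|\le1$, the Generalized PageRank embeddings are
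\[
\Z=\sum_{\ell=0}^L\theta_\ell(\Deg^{\rho-1}\Adj\Deg^{-\rho})^\ell\X
=\Deg^{\rho}\sum_{\ell=0}^L\theta_\ell\Prop^\ell\Deg^{-\rho}\X ,
\]
with rows $\z_v$. ScaleGUN uses $\rho=\frac12$ and CGU uses $\rho=0$.

A \emph{signal} $f$ assigns a vector in $\mathbb R^q$ to each node, where $q\in\{1,F\}$. The Euclidean and operator norms are written $\|\cdot\|$. For $x\in\mathbb R^q$ let $|x|=\|x\|_1/\sqrt q\le\|x\|$. We use
\[
|f|_d=\sum_vd(v)|f(v)|,\quad \|f\|_d^2=\sum_vd(v)\|f(v)\|^2,\quad \ip fg=\sum_vd(v)f(v)g(v),
\]
and $\|f\|_\infty=\max_v\|f(v)\|$. In $\ip fg$ at least one signal is scalar, and the result may be a vector. The matrix $\Prop$ is self-adjoint for $\ip\cdot\cdot$ and does not increase $\|\cdot\|_d$. A prime marks a quantity after a removal, except on the loss $l$, where it is a derivative in the first argument. Arithmetic on reals and evaluations of $l'$, $l''$ and powers have unit cost.

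\header{Removal requests.} A \emph{feature removal} sets the feature of a node $u$ to zero and takes $u$ out of $\mathcal T$. An \emph{edge removal} deletes an edge between two distinct nodes. We call these two removals \emph{elementary}. A \emph{node removal} deletes the $d(u)-1$ edges at $u$ one by one and then removes its feature. The \emph{size} of a request is
\[
\mu=d(u)^{1-\rho}\ \text{(feature)},\qquad \mu=L\ \text{(edge)},\qquad \mu=Ld(u)\ \text{(node)},
\]
where the degree is taken when the request arrives. The sizes of the elementary steps of a node removal sum to at most its size.

\header{Certified removal.} The objective is
\[
\Loss(\w,\D)=\sum_{v\in\mathcal T}\Big(l(\z_v^\top\w,y_v)+\frac\lambda2\|\w\|^2\Big),\qquad \Loss_\bb(\w,\D)=\Loss(\w,\D)+\bb^\top\w ,
\]
where $\lambda>0$ and $\bb$ is an optional perturbation. Let $Q$ be the law of the unlearned model and $Q'$ the law of the model retrained on $\D'$ with exact embeddings. The removal is $(\epsilon,\delta)$-\emph{certified} if $Q(S)\le e^\epsilon Q'(S)+\delta$ and $Q'(S)\le e^\epsilon Q(S)+\delta$ for all measurable $S$ \citep{guo}. We use the following fact.

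\begin{theorem}[Gaussian mechanism; \citealp{dr}, Theorem A.1]\label{thm:gauss}
Let $\epsilon,\delta\in(0,1)$, $\|x-x'\|\le r$ and $\sigma>\sqrt{2\ln(1.25/\delta)}\,r/\epsilon$. Then $Q=N(x,\sigma^2\mathbf I)$ and $Q'=N(x',\sigma^2\mathbf I)$ satisfy the two inequalities above.
\end{theorem}

\header{Certified graph unlearning.} CGU and ScaleGUN both take one Newton step from the trained model. For $\rho=0$ and $\theta_L=1$, \citet{cgu} bound the residual by $O(\mu^2/n_t)$. \citet{scalegun} scale each feature column so that
\begin{equation}\label{eq:col}
\|\Deg^{1/2}\X\mathbf e_j\|_1\le1\qquad(j=1,\dots,F).
\end{equation}
Their Theorems 4.2--4.4 give the second row of Table~\ref{tbl}. There $\nu$ is $\sqrt{d(u)}$ for a feature, $d(u)^{-1/2}+d(v)^{-1/2}$ for an edge, and $\sqrt{d(u)}+\sum_{v\in\nei(u)}d(v)^{-1/2}$ for a node.

\section{Dithered Local Propagation}\label{sec:prop}

Fix coefficients with $\sum_{k=0}^L|\alpha_k|\le1$. The \emph{exact propagation} of an input signal $f$ is
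\[
h_0=\alpha_0f,\qquad h_k=\alpha_kf+\Prop h_{k-1}\quad(1\le k\le L).
\]
A \emph{forward} propagation has $\alpha_k=\theta_{L-k}$, so that $h_L=\sum_\ell\theta_\ell\Prop^\ell f$. A \emph{backward} propagation has $\alpha_0=1$ and all other coefficients zero. At training time we compute the exact levels on the initial dataset and store them as a \emph{checkpoint} $h^\circ_0,\dots,h^\circ_L$.

Fix a threshold $0<\tau\le1/L$ and put $\kappa=\tau/\sqrt q$. For every level and arc, draw an independent \emph{dither} $U_k(v\to u)$, uniform in $[0,1)$. The dithers are never redrawn. On the current graph and input, the \emph{dithered propagation} is given by $\hat h_0=\alpha_0f$ and
\begin{equation}\label{eq:dither}
\begin{aligned}
p_k(v\to u)&=h^\circ_{k-1}(v)+\kappa\Big\lfloor\frac{\hat h_{k-1}(v)-h^\circ_{k-1}(v)}{\kappa}+U_k(v\to u)\Big\rfloor,\\
\hat h_k(u)&=\alpha_kf(u)+\frac1{d(u)}\sum_{v\in\nei(u)}p_k(v\to u).
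\end{aligned}
\end{equation}
All coordinates of a \emph{message} $p_k$ are rounded with the same dither. On the initial dataset $\hat h_k=h_k^\circ$. Later, a small change at a node alters only a proportionally small fraction of its messages. This is what makes updates local.

\begin{remark*}
Unbiased randomized pushes are due to earlier work, in particular \citet{agp}. The correction introduced below is a form of adjoint error correction \citep{pg,br} and is related to bidirectional PageRank estimation \citep{bippr}. What we need in addition is a correction that is itself rounded and can be maintained under removals.
\end{remark*}

\begin{lemma}[Stability and update cost]\label{lem:stab}
Consider an elementary removal that changes the input from $f$ to $f'$. Suppose that $(f,f')$ is independent of the dithers and that $\|f\|_\infty\le a$ with $a\ge1$. Then $\|\hat h_k\|_\infty\le2a$, and for every $k$,
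\[
\E|\hat h_k'-\hat h_k|_{d'}\le S_1:=\E|f'-f|_{d'}+8aL\cdot\mathbf 1[\text{an edge is removed}].
\]
The same inequality holds for the exact propagation with the Euclidean norm in place of $|\cdot|$ on both sides. The update takes expected time $O(qL(1+S_1/\tau))$, plus $O(1)$ for each pair of a changed input coordinate and a nonzero $\alpha_k$.
\end{lemma}

Write $e_k=\hat h_k-h_k$ for the error of a level and $\varepsilon_k(v\to u)=p_k(v\to u)-h_{k-1}(v)$ for the error of a message. Here $h_k$ is the exact propagation on the current dataset.

\begin{lemma}[Error]\label{lem:err}
Suppose that the input is deterministic and $\E|\hat h_k-h_k^\circ|_d\le S$ for all $k$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\E\|e_k\|_d^2\le\E\sum_{v\to u}\|\varepsilon_k(v\to u)\|^2\le k\tau S$ for $1\le k\le L$.
\item If a signal $\varphi$ is independent of the dithers, then $\E\|\ip\varphi{e_L}\|^2\le L\tau^2\,\E\|\varphi\|_d^2$.
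\item If $q=1$, then $\E\sum_vd(v)^{3/2}|e_L(v)|^3\le4L^{3/2}\tau^2S$.
\end{enumerate}
\end{lemma}

The error $e_L$ is unknown to the algorithm, but a linear functional $\ip g{e_L}$ can be estimated accurately. Run a backward dithered propagation with input $g$, and call its levels $\hat a_j$ and its messages $p^*_j$. Define
\begin{equation}\label{eq:corr}
\mathsf C(g,\hat h)=\sum_{k=1}^L\Big(\sum_{v\to u}p^*_{L+1-k}(u\to v)\,p_k(v\to u)-\ip{\hat a_{L+1-k}}{\hat h_{k-1}}\Big).
\end{equation}

\begin{lemma}[Correction]\label{lem:corr}
In the setting of Lemma~\ref{lem:err}, suppose that the backward dithers are independent of the pair formed by $g$ and the forward dithers. Then
\[
\E\|\mathsf C(g,\hat h)-\ip g{e_L}\|^2\le L^2\tau^3S .
\]
\end{lemma}

The signal $g$ may depend on the forward propagation. We use this freedom below.

\section{Sublinear-Time Certifiable Unlearning Mechanism}\label{sec:unlearn}

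Let $\w^\star$ minimize $\Loss_\bb(\cdot,\D)$ on the initial dataset, for any fixed $\bb$. Let $\Hes=\nabla^2\Loss(\w^\star,\D)$. Both remain fixed as requests arrive. On the current dataset, define the signals $V=\Deg^{-\rho}\Z$ and $s=V\w^\star$, and the functions
\[
\Phi_v(t)=\mathbf 1[v\in\mathcal T]\,d(v)^{\rho-1}\,l'(d(v)^\rho t,y_v),\qquad \Psi_v=\frac{\mathrm d\Phi_v}{\mathrm dt}.
\]
We write $\Phi(s)$ for the signal $v\mapsto\Phi_v(s(v))$, and similarly $\Psi(s)$. The data part of the gradient at $\w^\star$ is then
\[
G=\sum_{v\in\mathcal T}l'(\z_v^\top\w^\star,y_v)\z_v=\ip{\Phi(s)}V .
\]

The mechanism maintains five propagations with independent dithers. One forward propagation has input $\Deg^{-\rho}\X$ and last level $\hat V$. Two more have input $\Deg^{-\rho}\X\w^\star$ and last levels $\hat s$ and $\tilde s$. The two backward propagations have inputs
\[
g_1=\Phi(\hat s),\qquad g_2=\psi\hat V,\qquad\text{where }\psi=\tfrac12\big(\Psi(\hat s)+\Psi(\tilde s)\big).
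\]
Naming each forward propagation by its last level, we estimate $G$ by
\begin{equation}\label{eq:est}
\hat G=\ip{g_1}{\hat V}-\mathsf C(g_1,\hat V)-\mathsf C(g_2,\hat s).
\end{equation}
For a failure probability $\beta\in(0,1)$, we keep $J=\lceil8\ln(1/\beta)\rceil$ independent copies. Around each of the $J$ estimates, take the smallest ball that contains more than half of them. Let $\bar G$ be the estimate whose ball is smallest. If $G^\circ$ is the initial value of $G$ and $k_0$ nodes have left the training set so far, the unlearned model is
\begin{equation}\label{eq:update}
\w^-=\w^\star+\Hes^{-1}\hat\Delta,\qquad\hat\Delta=G^\circ-\bar G+\lambda k_0\w^\star .
\end{equation}

\begin{assumption}\label{ass}
(1) The loss $l$ is convex and twice differentiable in its first argument, $|l'|\le c_1$, $l'$ is $\gamma_1$-Lipschitz, and $l''$ is $\gamma_2$-Lipschitz. (2) The rows of $\X$ have norm at most $1$. (3) For some $B\ge1$, training nodes satisfy $\|\z_v\|\le B$, initially and after every elementary removal.
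\end{assumption}

CGU and ScaleGUN assume (1), (2) and $\|l'(\z_v^\top\w,y_v)\z_v\|\le c$ for all $\w$ and all datasets. The last condition gives $\|\z_v\|\le c/\sup_t|l'(t,y_v)|$, so it implies (3) unless the loss is constant for some label. Part (3) always holds with $B=\max_vd(v)^\rho$, which is $1$ for $\rho=0$.

We call the loss \emph{smooth} if, in addition, $l'''$ exists and is $\gamma_3$-Lipschitz. The logistic loss is smooth. Let $\Gamma=\max\{1,\lambda,c_1,\gamma_1,\gamma_2\}$, with $\gamma_3$ included in the maximum in the smooth case. Let $R=\max\{1,\|\w^\star\|\}$. If $\bb=0$, the optimality condition gives $\|\w^\star\|\le c_1B/\lambda$.

\subsection{Node feature, edge and node unlearning}

\begin{theorem}[Worst-case bound]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $0<\tau\le1/L$. Fix any sequence of $K$ feature, edge and node removals, of total size $M$, resulting in $\D'$. With probability at least $1-\beta$,
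\begin{equation}\label{eq:main}
\|\nabla\Loss_\bb(\w^-,\D')\|\le C\,\Gamma BR\,\eta+C\,\frac{\Gamma^3B^5R^2}{\lambda^2}\cdot\frac{M^2}{n_t},
\end{equation}
where $C$ is an absolute constant and
\[
\eta=\begin{cases}L\tau M&\text{in general},\\ L\tau^{3/2}\sqrt M+L^{3/2}\tau^2M&\text{for a smooth loss.}\end{cases}
\]
Each request of size $\mu$ takes expected time $O(\Gamma BR\cdot JFL\mu/\tau+FJ^2+F^2)$, including the computation of $\w^-$.

If moreover $\rho=\frac12$, $\bb=0$ and \eqref{eq:col} holds, then on the same event
\begin{equation}\label{eq:main2}
\|\nabla\Loss(\w^-,\D')\|\le C\Big(2+\frac{\gamma_1B^2}\lambda\Big)\Gamma BR\,\eta+\frac{3c_1\sqrt F(\gamma_1F+\lambda K)}{\lambda n_t}.
\end{equation}
\end{theorem}

The residual is measured on the exact embeddings of $\D'$. The time bound holds for every request, without amortization or random choice of the removed edges. Inequality~\eqref{eq:main2} is the direct counterpart of the ScaleGUN bounds. Its unlearning term has no dependence on depth or degrees, and decays as $1/n_t$ instead of $1/\sqrt{n_t}$.

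Taking $\tau=n_t^{-2/3}/L$ in the smooth case gives $\eta\le2M/n_t$, and hence the following.

\begin{corollary}\label{cor:single}
Let the loss be smooth, and regard $\Gamma,B,R,\lambda,\beta$ as constants. One request of size $\mu$ can be served in expected time $O(FL^2\mu\,n_t^{2/3}+F^2)$, with residual $O(\mu^2/n_t)$ with probability at least $1-\beta$. For $\rho=\frac12$ the residual is
\[
O\big(d(u)/n_t\big)\ \text{(feature)},\qquad O\big(L^2/n_t\big)\ \text{(edge)},\qquad O\big(L^2d(u)^2/n_t\big)\ \text{(node)}.
\]
\end{corollary}

For $\rho=0$, the rates $\mu^2/n_t$ are the three that CGU obtains by exact re-propagation.

\header{Analytical challenges.} Substituting $\hat s$ and $\hat V$ into the gradient creates an error that is linear in the rounding noise, of order $\sqrt{\tau M}$. The corrections in \eqref{eq:est} remove it. The loss is nonlinear, so there is also a quadratic error of order $\tau M$, whose mean need not vanish. The trapezoid rule with slope $\frac12(\Psi(\hat s)+\Psi(s))$ would cancel this term, but $s$ is unknown. We replace it by the independent copy $\tilde s$. Every remaining quadratic term is then a product of two errors, one of which is centered given the other. Such terms have order $\tau^{3/2}\sqrt M$.

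\subsection{Unlearning algorithm}\label{sec:alg}

\header{Sequential unlearning algorithm.} After training, store $\w^\star$, $\Hes^{-1}$, $G^\circ$ and the checkpoints, and draw the dithers. This takes expected time $O(JmLF+n_tF^2+F^3)$ and space $O(JL(m+nF)+F^2)$. For each request:
\begin{enumerate}[leftmargin=*]
\item Split the request into elementary removals.
\item For each of them, and in each copy, update the three forward propagations, then $g_1$ and $g_2$, then the two backward propagations. Adjust $\hat G$ whenever one of its terms changes.
\item Select $\bar G$ and compute $\w^-$ by \eqref{eq:update}.
\end{enumerate}
When the total size would exceed a chosen budget $M_0$, retrain and take a new checkpoint.

\header{Certificate.} Bound~\eqref{eq:main} holds for every $\bb$, so it applies to the perturbed objective of CGU and ScaleGUN. For a self-contained certificate we perturb the output instead, as \citet{sekhari} do. Set $\bb=0$. Fix $M_0$ and a lower bound $n_0\ge1$ on the size of the training set throughout the sequence. Let $\epsilon'$ be the right side of \eqref{eq:main} with $M_0$, $n_0$ and $\max\{1,c_1B/\lambda\}$ in place of $M$, $n_t$ and $R$.

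\begin{corollary}\label{cor:cert}
Let $\epsilon,\delta\in(0,1)$ and $\sigma>\sqrt{2\ln(1.25/\delta)}\,\epsilon'/(\lambda n_0\epsilon)$. Suppose that training and unlearning both add fresh $N(0,\sigma^2\mathbf I)$ noise to the model they release. Then the model released after any fixed sequence of total size at most $M_0$ is $(\epsilon,\delta+\beta)$-certified.
\end{corollary}

\section{Lower Bound}\label{sec:lower}

A lower bound has to restrict preprocessing, since a mechanism could otherwise tabulate all answers. We allow everything that message passing can compute. Let $\chi_0(v)$ record the feature, the label and the training status of $v$. Let $\chi_{k+1}(v)$ consist of $\chi_k(v)$ and the multiset of values $\chi_k(u)$ for $u\in\nei(v)$. These are the colors of color refinement, and they determine the node states of any message-passing network without node identifiers \citep{xu}.

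A mechanism has a \emph{message-passing checkpoint} if it works as follows. Its initial state is an arbitrary function of random bits and of the list $(v,\chi_0(v),\chi_1(v),\dots)_v$. It then receives the requests and may \emph{probe} the initial adjacency lists. A probe returns either the $j$-th neighbor of $v$, or the position, if any, of $u$ in the list of $v$. All other computation is free.

Such a checkpoint may contain the exact embeddings at all depths, the trained model and all derivatives of the objective. Our mechanism is of this kind, with its dithers attached to positions in the adjacency lists.

\begin{theorem}\label{thm:lower}
Take the logistic loss, $\lambda=1$, $\bb=0$, $F=1$, $L=2$, $\theta_2=1$ and any $\rho\in[0,\frac12]$. Let $K\ge2$ be even, let $T\ge8$ be an integer, and let $n_t\ge32KT$. Fix one of the three kinds of request. Consider a mechanism with a message-passing checkpoint that serves any $K$ such requests, each of size at most $4$, with at most $KT$ probes in expectation. There are a dataset with $n_t$ training nodes and $K$ such requests, satisfying Assumption~\ref{ass} with $B=1$, for which
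\[
\|\nabla\Loss(\w^-,\D')\|\ge10^{-6}\sqrt K\,T^{-3/2}
\]
with probability at least $\frac12$.
\end{theorem}

In this setting, Theorem~\ref{thm:main} with $\beta=\frac14$ and $\tau=\Theta(1/T)$ gives expected work at most $T$ per request, once $T$ exceeds a constant. Its residual is $O(\sqrt K\,T^{-3/2}+K/T^2+K^2/n_t)$. The two theorems therefore agree up to a constant factor whenever $K\le T$ and $KT\le n_t^{2/3}$.

\section{Conclusion}

Approximate propagation need not bring the graph size into the certificate of graph unlearning. Dithered messages and a rounded adjoint correction give an approximation term and an update time that are both independent of it, for feature, edge and node removals. For logistic regression, the trade-off between them is optimal among mechanisms with a message-passing checkpoint, in the range stated above. Whether other preprocessing of near-linear size can beat the exponent $3/2$ remains open.

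\appendix

\section{Other Related Works}

\header{Exact unlearning.} \citet{gs} update ridge regression on propagated features exactly. The cost is proportional to the size of the $L$-hop neighborhood of the request, which can be the whole graph. Our bounds do not involve that neighborhood, and they apply to the logistic loss.

\header{Approximate unlearning.} \citet{ceu} and \citet{idea} give other certified mechanisms for graphs. \citet{dk} and \citet{shang} study second-order unlearning for data without graph structure. Reusing the initial Hessian, as in \eqref{eq:update}, follows \citet{sw}. In their setting the change of the gradient can be read off the deleted record. On a graph, computing that change is the main difficulty.

\header{Propagation and estimation.} Dynamic push methods are developed by \citet{zlg} and \citet{instant}, and extended to nonlinear propagation by \citet{bani}. \citet{zhao} support randomized propagation queries on changing graphs. \citet{wan} round messages stochastically to save communication. The use of independent estimates to center a quadratic remainder is known in statistics as cross-fitting \citep{nr}.

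\section{Details of the Unlearning Mechanism}

\subsection{The approximation term of Forward Push}\label{app:push}

Let $\rho=\frac12$ and suppose that \eqref{eq:col} holds. Removals preserve \eqref{eq:col}. Since $\Adj\Deg^{-1}$ is column stochastic,
\begin{equation}\label{eq:colZ}
\|\Z\mathbf e_j\|_1\le\|\Deg^{1/2}\Z\mathbf e_j\|_1=\Big\|\sum_\ell\theta_\ell(\Adj\Deg^{-1})^\ell\Deg^{1/2}\X\mathbf e_j\Big\|_1\le1 .
\end{equation}
So the data part of the gradient has norm at most $c_1\sqrt F$ at every $\w$. In particular, $\|\nabla\Loss(0,\D')\|\le c_1\sqrt F$.

Next take an $n$-cycle in which every node is a training node with label $+1$ and scalar feature $r_{\max}/\sqrt3$, where $r_{\max}\le1/n$. Use the logistic loss, $\theta_L=1$ and $\bb=0$. Condition~\eqref{eq:col} holds. No residue exceeds $r_{\max}$, before or after a feature removal, so ScaleGUN makes no push. Its embeddings are zero and it returns $\w^-=0$. After the removal the exact embeddings sum to $(n-1)r_{\max}/\sqrt3$, and each is at most $r_{\max}/\sqrt3$. The residual is therefore at least $(n-2)r_{\max}/(2\sqrt3)$.

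\subsection{Limitations}

The requests must be chosen independently of the dithers. As in CGU and ScaleGUN, the certificate concerns the released model. It does not cover the checkpoint, which depends on removed data until it is rebuilt. The unlearning term in \eqref{eq:main} is quadratic in the total size, whereas exact re-propagation with a fresh Newton step per request accumulates error linearly. Finally, our results are theoretical, and we have not optimized constants or run experiments.

\section{Proofs of Theoretical Results}

\header{Notation for proofs.} The letter $C$ denotes absolute constants that may change from line to line. For real $x,x'$ and $U$ uniform in $[0,1)$,
\begin{equation}\label{eq:round}
\E\lfloor x+U\rfloor=x,\qquad\E(\lfloor x+U\rfloor-x)^2\le|x|,\qquad\E\big|\lfloor x+U\rfloor-\lfloor x'+U\rfloor\big|=|x-x'|.
\end{equation}
Indeed, if $t$ is the fractional part of $x$, then $x$ is rounded up with probability $t$, and the variance is $t(1-t)\le|x|$. The third identity follows from the first because the floor is monotone.

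Let $\xi_k(v\to u)=p_k(v\to u)-\hat h_{k-1}(v)$ be the rounding error. Condition on the input, and reveal the dithers one at a time in order of increasing level. By \eqref{eq:round}, the rounding errors are martingale differences, and
\begin{equation}\label{eq:xi}
\|\xi_k(v\to u)\|\le\kappa\sqrt q=\tau,\qquad\E\|\xi_k(v\to u)\|^2\le\tau\,\E|\hat h_{k-1}(v)-h^\circ_{k-1}(v)|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stab}}

By induction and \eqref{eq:xi}, all node values and messages of level $k$ have norm at most $a\sum_{j\le k}|\alpha_j|+k\tau\le2a$. For $k\ge1$ and every node $u$,
\[
d'(u)(\hat h'_k-\hat h_k)(u)=d'(u)\alpha_k(f'-f)(u)+\sum_{v\in\nei'(u)}(p_k'-p_k)(v\to u)+b_k(u).
\]
Here $b_k(u)=0$ unless $u$ loses a neighbor $x$, in which case
\[
b_k(u)=\frac1{d(u)}\sum_{v\in\nei(u)}p_k(v\to u)-p_k(x\to u),\qquad\|b_k(u)\|\le4a .
\]
The old and new values of level $k-1$ are jointly independent of $U_k$. So \eqref{eq:round}, applied to each coordinate, gives
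\[
\E|(p_k'-p_k)(v\to u)|=\E|(\hat h'_{k-1}-\hat h_{k-1})(v)|.
\]
Each node $v$ starts $d'(v)$ surviving arcs. Summing over $u$ yields
\[
\E|\hat h'_k-\hat h_k|_{d'}\le|\alpha_k|\,\E|f'-f|_{d'}+\E|\hat h'_{k-1}-\hat h_{k-1}|_{d'}+8a\cdot\mathbf 1[\text{an edge is removed}].
\]
The claimed inequality follows by induction. For the exact propagation, repeat the argument with $p_k(v\to u)=h_{k-1}(v)$ and the Euclidean norm.

We now describe the update. For each node and level, store the node value and the sum of the incoming messages. Also store the outgoing arcs in a cyclic doubly linked list sorted by dither. Bucket sort builds these lists in expected linear time, and a hash table locates a given arc. Any coordinate of a message can be evaluated from \eqref{eq:dither} in constant time.

Fix a coordinate $x$ of $(\hat h_{k-1}(v)-h^\circ_{k-1}(v))/\kappa$. The corresponding coordinate of $p_k(v\to u)$ changes by $\pm\kappa$ each time $x$ crosses a point of $\mathbb Z-U_k(v\to u)$. For each coordinate, keep a pointer to the position of $x$ modulo $1$ in the cyclic list. When $x$ changes, walking this pointer lists all crossings in time proportional to their number plus one.

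Deleting two arcs, moving the pointers at them and updating their endpoints costs $O(qL)$. Then process the levels in increasing order. At each level, add all message changes to the stored sums before moving any pointer of the next level. Only nodes with a changed input, degree or incoming message are visited. By \eqref{eq:round}, the expected number of crossings at level $k$ is
\[
\kappa^{-1}\sum_vd'(v)\,\E\|(\hat h'_{k-1}-\hat h_{k-1})(v)\|_1\le qS_1/\tau .
\]
Summing over the levels gives the time bound. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

We have $e_0=0$ and
\begin{equation}\label{eq:rec}
\varepsilon_k(v\to u)=\xi_k(v\to u)+e_{k-1}(v),\qquad d(u)e_k(u)=\sum_{v\in\nei(u)}\varepsilon_k(v\to u).
\end{equation}

(a) The first inequality is Cauchy--Schwarz applied to the second identity in \eqref{eq:rec}. Since $\xi_k$ is centered given the earlier levels, \eqref{eq:xi} gives
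\[
\E\sum_{v\to u}\|\varepsilon_k(v\to u)\|^2=\E\sum_{v\to u}\|\xi_k(v\to u)\|^2+\E\|e_{k-1}\|_d^2\le\tau S+\E\|e_{k-1}\|_d^2 .
\]
The claim follows by induction.

(b) Condition on $\varphi$. Unrolling \eqref{eq:rec} and using the self-adjointness of $\Prop$, we get
\begin{equation}\label{eq:mart}
\ip\varphi{e_L}=\sum_{k=1}^L\sum_{v\to u}(\Prop^{L-k}\varphi)(u)\,\xi_k(v\to u).
\end{equation}
The terms are martingale differences, bounded in norm by $\tau\|(\Prop^{L-k}\varphi)(u)\|$. The squares of these bounds sum to $\tau^2\sum_k\|\Prop^{L-k}\varphi\|_d^2\le L\tau^2\|\varphi\|_d^2$. Orthogonality of martingale differences proves (b).

(c) Fix $v$. Let $\varphi$ equal $d(v)^{-1/2}$ at $v$ and zero elsewhere, so that $\|\varphi\|_d=1$. By \eqref{eq:mart}, $Y=\sqrt{d(v)}\,e_L(v)$ is a sum of martingale differences $X_j$, with deterministic bounds $|X_j|\le b_j$ such that $\sum_jb_j^2\le L\tau^2$. Its partial sums $Y_j$ satisfy
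\[
\E Y_j^4-\E Y_{j-1}^4=\E[6Y_{j-1}^2X_j^2+4Y_{j-1}X_j^3+X_j^4]\le\E[8Y_{j-1}^2X_j^2+3X_j^4]\le11b_j^2\,\E Y^2 .
\]
Hence $\E Y^4\le11L\tau^2\E Y^2$, and $\E|Y|^3\le(\E Y^2\,\E Y^4)^{1/2}\le4\sqrt L\,\tau\,\E Y^2$. Sum over $v$ and apply (a). \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

Let $\xi_j^*$ be the rounding errors of the backward propagation. For $1\le j\le L$,
\[
p^*_j(u\to v)=\hat a_{j-1}(u)+\xi_j^*(u\to v),\qquad\sum_{u\in\nei(v)}p_j^*(u\to v)=d(v)\hat a_j(v).
\]
Put $j=L+1-k$ and substitute $p_k(v\to u)=h_{k-1}(v)+\varepsilon_k(v\to u)$. The $k$-th summand of \eqref{eq:corr} becomes
\begin{align*}
&\sum_{v\to u}p_j^*(u\to v)\,\varepsilon_k(v\to u)-\ip{\hat a_j}{e_{k-1}}\\
&\qquad=\sum_{v\to u}\xi_j^*(u\to v)\,\varepsilon_k(v\to u)+\ip{\hat a_{L-k}}{e_k}-\ip{\hat a_{L-k+1}}{e_{k-1}},
\end{align*}
where we used \eqref{eq:rec}. The last two terms telescope. As $\hat a_0=g$ and $e_0=0$,
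\[
\mathsf C(g,\hat h)-\ip g{e_L}=\sum_{k=1}^L\sum_{v\to u}\xi^*_{L+1-k}(u\to v)\,\varepsilon_k(v\to u).
\]
Condition on $g$ and the forward dithers. The $\varepsilon_k$ are then fixed, and the $\xi^*_j$ are martingale differences of norm at most $\tau$, each of which occurs once. The second moment is thus at most $\tau^2\sum_k\E\sum_{v\to u}\|\varepsilon_k(v\to u)\|^2$. By Lemma~\ref{lem:err}(a), this is at most $L^2\tau^3S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\rho\le\frac12$, the definitions give, at every stage,
\begin{equation}\label{eq:phi}
|\Phi_v|\le\Gamma d(v)^{\rho-1},\qquad|\Psi_v|\le\Gamma d(v)^{2\rho-1}\le\Gamma,\qquad\operatorname{Lip}(\Psi_v)\le\Gamma d(v)^{3\rho-1}\le\Gamma d(v)^\rho .
\end{equation}
For a smooth loss, the derivative of $\Psi_v$ has Lipschitz constant at most $\Gamma d(v)^{4\rho-1}\le\Gamma d(v)^{\rho+1/2}$. These functions vanish for $v\notin\mathcal T$, and $\|V(v)\|\le Bd(v)^{-\rho}$ for $v\in\mathcal T$.

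\header{Step 1: Changes of the forward propagations.} Consider an elementary removal of size $\mu$. Let $f=\Deg^{-\rho}\X$, so that $\|f\|_\infty\le1$. For a feature removal,
\[
\sum_vd'(v)\|f'(v)-f(v)\|\le d(u)^{1-\rho}=\mu .
\]
For an edge removal, an endpoint of new degree $d'$ contributes at most $d'\big((d')^{-\rho}-(d'+1)^{-\rho}\big)\le\frac12$ to this sum. The scalar input $f\w^\star$ obeys the same bounds multiplied by $R$. By Lemma~\ref{lem:stab}, every level of a forward propagation satisfies
\begin{equation}\label{eq:step}
\E|\hat h_k'-\hat h_k|_{d'}\le9\mu\quad\text{for }\hat V,\qquad\E|\hat h_k'-\hat h_k|_{d'}\le9R\mu\quad\text{for }\hat s\text{ and }\tilde s .
\end{equation}
Degrees never increase, and initially $\hat h_k=h_k^\circ$. By the triangle inequality, the hypothesis of Lemma~\ref{lem:err} holds throughout for all three forward propagations, with $S=9RM$.

The exact version of Lemma~\ref{lem:stab} gives $\sum_vd'(v)\|V'(v)-V(v)\|\le9\mu$. Moreover $\z_v=d(v)^\rho V(v)$ and $\|V\|_\infty\le1$. The factor $d(v)^\rho$ changes by at most $\frac12$ at each of at most two nodes. One elementary removal therefore changes the rows of $\Z$ by at most $10\mu$ in total. Between the initial and the final dataset,
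\begin{equation}\label{eq:sens}
\sum_v\|\z_v'-\z_v\|\le10M .
\end{equation}

\header{Step 2: Error of one estimate.} All signals in this step refer to the final dataset. Let $e=\hat s-s$, and put
\[
N_1=\mathsf C(g_1,\hat V)-\ip{g_1}{\hat V-V},\qquad N_2=\mathsf C(g_2,\hat s)-\ip{g_2}e .
\]
Then $\hat G=\ip{\Phi(\hat s)}V-\ip{\psi e}{\hat V}-N_1-N_2$. Define the error of the trapezoid rule,
\[
r=\Phi(\hat s)-\Phi(s)-\tfrac12\big(\Psi(s)+\Psi(\hat s)\big)e .
\]
Since $\Phi(\hat s)-\Phi(s)-\psi e=r+\frac12(\Psi(s)-\Psi(\tilde s))e$, we obtain
\begin{equation}\label{eq:decomp}
\hat G-G=\ip rV+\tfrac12\ip{(\Psi(s)-\Psi(\tilde s))V}e-\ip{\psi e}{\hat V-V}-N_1-N_2 .
\end{equation}

We bound the terms from right to left. By Lemma~\ref{lem:corr}, $\E\|N_i\|^2\le L^2\tau^3S$ for $i=1,2$.

The signal $\psi e$ is independent of the dithers of $\hat V$, and $|\psi|\le\Gamma$. Parts (b) and (a) of Lemma~\ref{lem:err} give
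\[
\E\|\ip{\psi e}{\hat V-V}\|^2\le L\tau^2\Gamma^2\,\E\|e\|_d^2\le\Gamma^2L^2\tau^3S .
\]

The signal $(\Psi(s)-\Psi(\tilde s))V$ is independent of the dithers of $\hat s$. By \eqref{eq:phi}, its norm at $v$ is at most $\Gamma B|\tilde s(v)-s(v)|$. The same two parts of Lemma~\ref{lem:err} give
\[
\E\|\ip{(\Psi(s)-\Psi(\tilde s))V}e\|^2\le\Gamma^2B^2L^2\tau^3S .
\]

Finally, $r(v)$ is the integral from $s(v)$ to $\hat s(v)$ of the difference between $\Psi_v$ and its linear interpolant at these two points. So $|r(v)|\le\Gamma d(v)^\rho e(v)^2$, and
\[
\E\|\ip rV\|\le\Gamma B\,\E\|e\|_d^2\le\Gamma BL\tau S .
\]
For a smooth loss the interpolation error is of second order, so $|r(v)|\le\Gamma d(v)^{\rho+1/2}|e(v)|^3$. Lemma~\ref{lem:err}(c) then gives $\E\|\ip rV\|\le4\Gamma BL^{3/2}\tau^2S$.

Substitute $S=9RM$ and note that $\tau^{3/2}\sqrt M\le\tau M$. In both cases, \eqref{eq:decomp} yields $\E\|\hat G-G\|\le r_0$ with $r_0=C\Gamma BR\eta$.

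\header{Step 3: Selection.} Call a copy good if its error is at most $4r_0$. By Markov's inequality, each copy is good with probability at least $\frac34$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-J/8}\ge1-\beta$. Assume this event. The ball of a good estimate has radius at most $8r_0$, and so does the ball of $\bar G$. The latter contains a good estimate. Hence
\begin{equation}\label{eq:good}
\|\bar G-G\|\le12r_0\le C\Gamma BR\eta .
\end{equation}

\header{Step 4: The Newton step.} Let
\[
\Delta=G^\circ-G+\lambda k_0\w^\star=-\nabla\Loss_\bb(\w^\star,\D'),\qquad
\bar\Hes=\int_0^1\nabla^2\Loss\big(\w^\star+t(\w^--\w^\star),\D'\big)\,\mathrm dt .
\]
Then
\begin{equation}\label{eq:newton}
\nabla\Loss_\bb(\w^-,\D')=-\Delta+\bar\Hes\Hes^{-1}\hat\Delta=(\hat\Delta-\Delta)+(\bar\Hes-\Hes)\Hes^{-1}\hat\Delta .
\end{equation}
The first term equals $G-\bar G$ and is bounded by \eqref{eq:good}.

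On the ball $\|\z\|\le B$, the map $\z\mapsto l'(\z^\top\w^\star,y)\z$ is $2\Gamma BR$-Lipschitz, and the map $\z\mapsto l''(\z^\top\w^\star,y)\z\z^\top$ is $3\Gamma B^2R$-Lipschitz. Each of the $k_0\le M$ nodes that left $\mathcal T$ contributed at most $2\Gamma BR$ to the gradient and $2\Gamma B^2$ to the Hessian, regularizer included. With \eqref{eq:sens}, this gives
\[
\|\Delta\|\le22\Gamma BRM,\qquad\|\nabla^2\Loss(\w^\star,\D')-\Hes\|\le32\Gamma B^2RM .
\]
Since $\tau\le1/L$, we have $\eta\le2M$. Since also $\Hes\succeq\lambda n_t\mathbf I$, the step length $\omega=\|\Hes^{-1}\hat\Delta\|$ is at most $C\Gamma BRM/(\lambda n_t)$. The Hessian on $\D'$ is $\gamma_2B^3n_t$-Lipschitz in $\w$. The second term of \eqref{eq:newton} therefore has norm at most
\[
\big(32\Gamma B^2RM+\Gamma B^3n_t\omega\big)\omega\le C\,\frac{\Gamma^3B^5R^2M^2}{\lambda^2n_t},
\]
where we used $\lambda\le\Gamma$. This proves \eqref{eq:main}.

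Under the additional hypotheses of \eqref{eq:main2}, inequality~\eqref{eq:colZ} gives $\|G^\circ\|,\|G\|\le c_1\sqrt F$ and $\sum_v\|\z_v\|^2\le F$ on both datasets. As $\lambda n_t\w^\star=-G^\circ$, we get $\|\Delta\|\le3c_1\sqrt F$. The data parts of $\bar\Hes$ and $\Hes$ are positive semidefinite, with norm at most $\gamma_1\min\{F,B^2n_t\}$. Thus
\[
\|\bar\Hes-\Hes\|\le\gamma_1\min\{F,B^2n_t\}+\lambda k_0,\qquad k_0\le\min\{K,n_t\}.
\]
Writing $\hat\Delta=(\hat\Delta-\Delta)+\Delta$ in the last term of \eqref{eq:newton} proves \eqref{eq:main2}.

\header{Step 5: Running time.} Consider an elementary removal of size $\mu$ in one copy. We first bound the changes of $g_1$ and $g_2$. By Lemma~\ref{lem:stab}, $\|\hat V\|_\infty\le2$ and $\|\hat s\|_\infty,\|\tilde s\|_\infty\le2R$. Hence $\|g_1\|_\infty,\|g_2\|_\infty\le2\Gamma$.

The functions $\Phi_v$ and $\Psi_v$ change at no more than two nodes. At such a node, for $|t|\le2R$,
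\begin{equation}\label{eq:direct}
d'(v)|\Phi_v'(t)-\Phi_v(t)|\le3\Gamma R\mu,\qquad d'(v)|\Psi_v'(t)-\Psi_v(t)|\le3\Gamma R\mu\,d(v)^\rho ,
\end{equation}
where the primes mean ``after the removal''. For a feature removal this follows from \eqref{eq:phi} and $d(v)^\rho\le d(v)^{1-\rho}=\mu$. For an edge removal, consider the functions $x\mapsto x^{\rho-1}l'(x^\rho t,y_v)$ and $x\mapsto x^{2\rho-1}l''(x^\rho t,y_v)$ on $[d'(v),d'(v)+1]$. Their Lipschitz constants are at most $\Gamma(1+|t|)/d'(v)$ and $\Gamma(1+|t|)d'(v)^{\rho-1}$, which gives \eqref{eq:direct}.

Combining \eqref{eq:phi}, \eqref{eq:step} and \eqref{eq:direct}, we get
\[
\E|g_1'-g_1|_{d'}\le15\Gamma R\mu,\qquad\sum_vd'(v)\,d(v)^{-\rho}\,\E|\psi'(v)-\psi(v)|\le15\Gamma R\mu .
\]
Apply Lemma~\ref{lem:err}(b) to the signal that equals $1/d(v)$ at $v$ and zero elsewhere. For a training node $v$ it gives
\[
\E\|\hat V(v)\|\le Bd(v)^{-\rho}+\sqrt L\,\tau\,d(v)^{-1/2}\le2Bd(v)^{-\rho}.
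\]
Now write $g_2'-g_2=\psi'(\hat V'-\hat V)+(\psi'-\psi)\hat V$. The signal $\psi'-\psi$ is independent of $\hat V$ and vanishes outside the old training set. Therefore
\[
\E|g_2'-g_2|_{d'}\le9\Gamma\mu+30\Gamma BR\mu .
\]
For an edge removal $\mu=L$. So Lemma~\ref{lem:stab} applies to all five propagations with $S_1\le C\Gamma BR\mu$.

In expectation, the scalar propagations thus make $O(\Gamma BRL\mu/\tau)$ changes to messages and node values. The vector propagations make $O(\Gamma BRFL\mu/\tau)$ changes to single coordinates. These counts include the changed coordinates of $g_1$ and $g_2$, each of which lies at a directly affected node or results from a change of $\hat s$, $\tilde s$ or $\hat V$.

By \eqref{eq:corr} and \eqref{eq:est}, $\hat G$ is a sum of products of one scalar and one vector entry, possibly weighted by a degree. Each message and each node value occurs in $O(1)$ of these products. We first delete the terms of removed arcs and adjust the changed degrees, in time $O(FL)$. After that, a scalar change is reflected in $\hat G$ in time $O(F)$, and a change of one vector coordinate in time $O(1)$, using the currently stored value of the other factor. One copy therefore takes expected time $O(\Gamma BRFL\mu/\tau)$.

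Sum over the $J$ copies and the elementary steps of the request. Selecting $\bar G$ takes time $O(FJ^2)$, and \eqref{eq:update} takes time $O(F^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:cert}}

The function $\Loss(\cdot,\D')$ is $\lambda n_0$-strongly convex. On the event of Theorem~\ref{thm:main}, $\w^-$ is thus within $\epsilon'/(\lambda n_0)$ of its minimizer. For every outcome of the dithers in this event, Theorem~\ref{thm:gauss} gives both certification inequalities with parameters $(\epsilon,\delta)$. Average over the dithers. The remaining outcomes add at most $\beta$ to each inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\header{The datasets.} Let $N=16T$. A \emph{gadget} has $2N$ middle nodes $(a,i)$, with $a\in[N]$ and $i\in\{0,1\}$. It also has four hubs $u_0,u_1,v_0,v_1$, with one leaf attached to each. Given bits $\omega_1,\dots,\omega_N$, join $(a,i)$ to $u_i$ and to $v_{i\oplus\omega_a}$. Leaves have feature $1$, and hubs and middle nodes have feature $0$.

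Take $K/2$ disjoint gadgets, with $8KT$ independent uniform bits in all. Add $n_1=n_t-16KT\ge n_t/2$ isolated nodes with feature $1$. The training set consists of the middle nodes and the isolated nodes, all with label $+1$. The requests remove the features of the leaves at $u_1$ and $v_1$ in every gadget, or their edges, or these leaves themselves. Each request has size at most $4$.

With self-loops, a leaf has degree $2$, a middle node has degree $3$, and a hub has degree $N+2$. By induction on $k$, the color $\chi_k(v)$ depends only on which of the four types $v$ has. So the checkpoint and the requests are independent of the bits. In a hub's adjacency list, put the self-loop and the leaf first, and order the middle nodes by $a$. In a middle node's list, put the self-loop, the $u$-hub and the $v$-hub in this order. The answer to any probe is then determined by one bit, whose index is determined by the probe. We reveal that bit to the mechanism.

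\header{The gradient.} An isolated node has embedding $1$. A two-step walk from a middle node reaches a nonzero feature only by passing through one of its hubs to that hub's leaf. Each such walk contributes
\[
\alpha=\frac{(3/2)^\rho}{3(N+2)}\in\Big[\frac1{54T},\frac14\Big].
\]
Thus $B=1$ is valid throughout. For all three kinds of request, only the walks through $u_0$ and $v_0$ contribute at the end, and their weights are unchanged. The nodes $(a,0)$ and $(a,1)$ then have embeddings $2\alpha$ and $0$ if $\omega_a=0$. Both have embedding $\alpha$ if $\omega_a=1$.

Let $I$ be the total number of zero bits, and write $l'(t)=-1/(1+e^t)$. Then
\[
\nabla\Loss(w,\D')=n_tw+n_1l'(w)+16KT\alpha\,l'(\alpha w)+2\alpha\big(l'(2\alpha w)-l'(\alpha w)\big)I .
\]
All embeddings lie in $[0,1]$, and $-1<l'<0$. So the gradient is at least $n_t$ for $w\ge2$. For $w\le\frac18$ it is at most $n_t/8+(n_t/2)\,l'(\frac18)<-n_t/10$.

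Put $\epsilon_0=\alpha^2\sqrt{KT}/192$, which is less than $n_t/10$. A residual of at most $\epsilon_0$ forces $\frac18<w<2$. Since $l''\ge\frac16$ on $[0,1]$, the coefficient of $I$ is then at least $\alpha^2/24$. Any fixed $w$ therefore has residual at most $\epsilon_0$ for at most
\[
48\epsilon_0/\alpha^2+1=\sqrt{KT}/4+1\le\sqrt{KT}/2
\]
values of $I$, where we used $KT\ge16$.

\header{The probes.} By Markov's inequality, the mechanism makes more than $4KT$ probes with probability at most $\frac14$. Condition on its random bits and on a complete transcript with at most $4KT$ probes. Its output is now fixed, and at least $4KT$ bits remain independent and uniform. A fair binomial variable with $j$ trials takes no value with probability above $j^{-1/2}$. So each value of $I$ has conditional probability at most $1/(2\sqrt{KT})$. The residual is then at most $\epsilon_0$ with conditional probability at most $\frac14$.

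Overall, the residual exceeds $\epsilon_0$ with probability at least $\frac12$. The same holds for some fixed choice of the bits. Finally,
\[
\epsilon_0\ge\frac{\sqrt{KT}}{192\,(54T)^2}\ge10^{-6}\sqrt K\,T^{-3/2},
\]
which completes the proof. \qed

\end{document}
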